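# A Batch Algorithm for Finding Every Reachable Local Minimum with an Arbitrary Local Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the strict descent assumption from the theory of batch multistart methods. For objectives with a Lipschitz gradient and finitely many local minima, we give a derivative-free algorithm that almost surely identifies all minima with finitely many local runs exactly when each minimum is reachable by the local solver. The solver may change basins, report wrong points, or fail to stop. No method that starts its runs from random samples and earlier iterates can identify an unreachable minimum. When the solver makes no false reports near a minimum, we also bound the expected number of batches needed to identify it, and we give matching worst-case lower bounds.

## 1 Introduction

We consider the task of identifying all local minimizers of

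$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\qquad\text{subject to: } x\in\mathcal D=[0,1]^n \tag{1}$$

with a given local solver, when $f$ is evaluated in batches of $w$ points. Larson and Wild [10] proposed the multistart algorithm BAMLM for this setting. Their main theorems state that it almost surely starts finitely many local runs and identifies every minimizer. The solver is required to descend along a continuous path and to reach a local minimizer from every starting point.

**Why arbitrary local solvers?** Practical derivative-free solvers come with no such guarantee. A trust-region step can cross a ridge, a direct search can stall at a saddle point, and a stopping test can fire too early or never. Each of these events falls outside the analysis in [10]. It is therefore natural to ask for the weakest condition on the solver under which both conclusions can be obtained.

**Why count batches?** When evaluations are expensive, the number of batches determines the wall time. Eventual identification says nothing about how this time depends on $w$ or on the reliability of the solver. It also hides the cost of insisting on finitely many runs.

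Our approach separates the decision *whether* to run the solver from the decision *where* to start it. A fixed sequence of evaluations tests whether some minimizer is still missing, and the solver is called only while the test says so. For objectives with a Lipschitz gradient and $M<\infty$ local minimizers, possibly on the boundary, we prove the following.

- Both conclusions of [10] hold for our algorithm if and only if every minimizer is *reachable* (Definition 1). It is enough that a run from a uniformly sampled point identify each minimizer with positive probability. The total number of evaluations in local runs then has an exponential tail.
- Suppose that runs started uniformly in some cube around a minimizer identify it within $t$ evaluations with probability $q$, and that no false reports occur near it. The expected number of batches is then $O(t+(N+U\log^2(2U))/w)$, where $U=Mt/q$ and $N$ grid points suffice to locate the cube. The algorithm knows none of these quantities. The terms $N/w$ and $U\log^2(2U)/w$ are both necessary in the worst case.

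Section 2 reviews earlier work and shows that the finiteness theorem of [10] fails as stated, even for a polynomial. Section 3 presents the algorithm and the exact condition on the solver. Section 4 bounds the number of batches, Section 5 gives the lower bounds, and Section 6 discusses limitations.

## 2 Background

We begin with related methods, then fix our model of a local solver and recall the result to be improved.

### 2.1 Algorithms for starting and restarting local runs

Multilevel single linkage (MLSL) [15] starts a run from a sample point when no better sample lies within a shrinking critical distance. Related rules are studied in [12, 13]. BAMLM [10] adapts MLSL to batches and also uses points generated by local runs, and [11] treats asynchronous evaluations. The closest relaxation of the solver assumptions that we know is that of Jaiswal and Larson [9], who allow stochastic solvers. They assume separated stationary points, convergence with high probability from each domain of attraction, and a fixed distance between runs belonging to different domains. Bayesian stopping rules [2] ask little of the solver but can stop before all minimizers are found.

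Several of our ingredients are borrowed. Recognizing minima from the sublevel sets of an approximation is the idea behind the stability of persistence [4] and persistence-based clustering [3]. Triangulations are used to select starting points in [6]. Dividing work equally among doubling cutoffs, and the averaging argument for the resulting logarithmic loss, are due to Luby, Sinclair, and Zuckerman [14]; see also [1, 16]. Search steps spread uniformly over logarithmic scales are analyzed in [5]. Our contribution is the exact condition under which finitely many runs suffice, together with the batch complexity when both the starting scale and the cutoff are unknown.

### 2.2 Notation

Let $\mathcal X^*$ be the set of local minimizers of (1), and let $M=|\mathcal X^*|$.

**Assumption 1.**

- (A) *The gradient of $f$ is Lipschitz continuous on $\mathcal D$ with some constant $H>0$.*
- (B) *The set $\mathcal X^*$ is finite.*

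We write $\log$ for the base-2 logarithm, $B(x;r)$ for a closed Euclidean ball, and
$$Q(x;r)=\{y\in\mathcal D:\|y-x\|_\infty\le r\}.$$
For $\delta>0$, the *well* $W(x^*;\delta)$ is the connected component of $\{x\in\mathcal D:f(x)<f(x^*)+\delta\}$ that contains $x^*$.

If $x^*$ is a strict local minimizer, then $f$ exceeds $f(x^*)$ by a positive amount on each small sphere around $x^*$. Hence the diameter of $W(x^*;\delta)$ tends to zero with $\delta$. Under Assumption 1(B) every local minimizer is strict, because nearby points with the same value would also be local minimizers.

A *run* of the local solver is determined by a starting point and an independent random seed, drawn when the run starts. It requests a nonempty, finite or infinite sequence of evaluations in $\mathcal D$, at most one per batch. If it stops, it may *report* a point of $\mathcal D$ together with its function value. We require only that these outputs be jointly measurable in the starting point and the seed. A run may be abandoned at any time.

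Fix an accuracy $\epsilon\ge0$. A report $y$ *identifies* $x^*$ if $\|y-x^*\|\le\epsilon$. Exact identification, as in [10], is the case $\epsilon=0$.

**Definition 1.** For $x^*\in\mathcal X^*$, let $Z_0$ be the set of points from which a run identifies $x^*$ with positive probability. Let $Z_{d+1}$ be the set of points from which a run evaluates a point of $Z_d$ with positive probability. We call $x^*$ *reachable* if $Z=\bigcup_{d\ge0}Z_d$ has positive volume.

A *sample point* is a point drawn from a distribution that has a density conditionally on the past. We call a multistart method *admissible* if each of its starting points is a sample point or was evaluated by an earlier run. MLSL and BAMLM are admissible.

**Lemma 1.** *An admissible method identifies an unreachable minimizer with probability zero.*

*Proof.* Since $Z$ has volume zero, almost surely it contains no sample point. A run from a point outside $Z$ almost surely neither identifies $x^*$ nor evaluates a point of $Z$. The claim follows by induction over the runs in the order in which they start. ∎

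### 2.3 Previous BAMLM results

After $S$ uniform samples, BAMLM uses the radius $r(S)$ of a ball of volume $\sigma\operatorname{vol}(\mathcal D)\ln S/S$. A sample point is eligible to start a run if all of the following hold [10, Table 1]:

- no better evaluated point lies within distance $r(S)$;
- it has not started a run before;
- it is at least $\mu$ from the boundary and at least $\nu$ from every known minimizer.

A free local-optimization worker starts a run whenever an eligible point exists, and otherwise draws a sample.

**Theorem 1** (as stated in [10, Theorems 2 and 3]). *Let $f$ be twice continuously differentiable, with local minimizers that are interior and uniformly separated. Suppose that from every starting point the solver follows a path along which $f$ does not increase, and recognizes a local minimizer after finitely many evaluations. If $\sigma>4$ and local-optimization workers are available infinitely often, then BAMLM almost surely starts finitely many runs and identifies every local minimizer.*

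These hypotheses imply Assumption 1. They also imply that every minimizer is reachable: a descent path cannot leave a well, so $Z_0$ contains $W(x^*;\delta)$ for small $\delta$.

We do not use Theorem 1, and its finiteness claim needs a further hypothesis. The underlying MLSL estimate applies away from all stationary points (compare [9, Lemma 2]), whereas BAMLM excludes only neighborhoods of minimizers.

**Proposition 1.** *Let $f(x)=x_1^2+x_2^3+x_2^4$ on $[-2,2]^2$, and let the solver step directly to the unique local minimizer $(0,-3/4)$ and report it. For every $\sigma>0$ and $\mu,\nu\le1/2$, BAMLM with a permanent local-optimization worker almost surely starts infinitely many runs.*

*Proof.* The solver is a descent method, since $x_1^2$ and $x_2^3+x_2^4$ are unimodal. Write $r=r(S)$ and
$$F_S=[-2r,2r]\times[2r,5r],\qquad F'_S=[-r,r]\times[3r,4r].$$
Let $E_S$ be the event that the best of the first $S+2w$ samples lying in $F_S$ exists, belongs to $F'_S$, and has index at most $S$.

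The number $\kappa$ of these samples in $F_S$ satisfies $\kappa/\ln S\to12\sigma/\pi$ in probability. Given $\kappa\ge2$, let $u_1<u_2$ be their two smallest values of $|x_1|$. Then $u_1\le r$ and $u_2-u_1\ge r/\kappa^2$, except with probability at most $2^{-\kappa}+1/(2\kappa)$. In that case $u_2^2-u_1^2\ge r^2/\kappa^4$, while $x_2^3+x_2^4=O(r^3)$ on $F_S$.

With probability tending to one, the best point is therefore the one with smallest $|x_1|$. That point has a uniform index and a uniform second coordinate, so $\mathbb P[E_S]\to1/3$. By the Hewitt–Savage zero–one law [8], infinitely many $E_S$ occur almost surely.

Suppose that only finitely many runs start. Eventually every batch consists of $w$ samples. For large $S$, the rectangle $F_S$ contains no starting point and no point evaluated by a run. On $E_S$, its best sample is then eligible while the sample size is between $S$ and $S+2w$. Another run starts, which is a contradiction. ∎

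## 3 A batch algorithm for arbitrary local solvers

An unreliable solver creates three difficulties for a critical-distance rule. Runs that never stop can occupy every local-optimization worker. A failed run must be repeated without causing infinitely many runs in total. Finally, the successful starting points may lie far from the minimizer, or may be produced only by other runs.

We first describe the test for a missing minimizer. For $j\ge1$, let $h=2^{-j}$ and $G_j=h\mathbb Z^n\cap\mathcal D$. The *grid sequence* lists $G_1$, then $G_2\setminus G_1$, and so on. A *grid batch* evaluates its next $w$ points. Define
$$\Delta_j=\max\big\{|f(x+hv)-2f(x)+f(x-hv)|:\ v\in\{0,1\}^n,\ x,\,x\pm hv\in G_j\big\}.$$

Cutting $\mathcal D$ along the hyperplanes $x_a\in h\mathbb Z$ and $x_a-x_b\in h\mathbb Z$ gives the standard Freudenthal triangulation. Its edges are the segments $[x,x+hv]$ between grid points, with $v\in\{0,1\}^n\setminus\{0\}$. Let $f_j$ be the piecewise linear interpolant of $f$ on this triangulation.

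The *pit* $P_j(z)$ of $z\in G_j$ is the connected component of $\{f_j\le f(z)+\Delta_j\}$ containing $z$. We call $z$ an *anchor* if it is the best grid point in its pit, with ties broken lexicographically. An anchor is *open* if its pit is at distance greater than $\epsilon$ from every report made so far.

Algorithm 1 uses the finest grid that has been completely evaluated. Until $G_1$ is complete, it treats the center of $\mathcal D$ as the only open anchor.

---

**Algorithm 1:** Batch multistart with an arbitrary solver

Given $w$ workers, $f$, a solver, and $\epsilon\ge0$, set $m=0$ and repeat:

1. Compute the set $\mathcal A$ of open anchors.
2. If $\mathcal A=\emptyset$, perform one grid batch.
3. Otherwise perform *round $m$*, consisting of the following phases, and increment $m$.
   - *Trials:* execute Algorithm 2.
   - *Walk:* perform $2^m$ batches according to Table 1, then abandon all unfinished runs.
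   - *Grid:* perform $2^m$ grid batches.

---

**Algorithm 2:** Trials of round $m$

1. For each $u=0,\dots,m$, do the following independently $\lfloor w2^{m-u}/(m+1)\rfloor$ times.
   - Draw $z$ uniformly from $\mathcal A$ and $i$ uniformly from $\{0,\dots,\lceil\log(w2^m)\rceil\}$.
   - Queue a run from a uniform point of $Q(z;2^{-i/n})$, to be abandoned after $2^u$ evaluations.
2. Give the next queued run to any free worker until all runs have ended.

---

**Table 1:** Moves in the walk. In each batch, each worker independently draws a move uniformly and performs one evaluation of the resulting run. Move (W1) is used in the first batch and replaces any impossible move.

| Move | Action |
|---|---|
| (W1) | Replace the current run by a new run from a uniform point of $\mathcal D$. |
| (W2) | Replace it by a new run from the point this worker last evaluated. |
| (W3) | Continue the current run. |

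Algorithm 1 is admissible. The trials of round $m$ use at most $w2^m$ evaluations, and each trial uses at most $2^m$. All workers are busy until the last trial starts, so this phase takes at most $2\cdot2^m$ batches, as in list scheduling [7]. Round $m$ thus takes at most $4\cdot2^m$ batches and spends at most $2w2^m$ evaluations on runs.

The first step of the analysis shows that $\Delta_j$ eventually bounds the interpolation error. This is why the algorithm does not need to know $H$.

**Lemma 2.** *Under Assumption 1(A), the sequence $4^j\Delta_j$ is nondecreasing with a limit $\Lambda\le nH$, and $\|f-f_j\|_\infty\le\Lambda4^{-j}/6$.*

*Proof.* Lipschitz continuity of the gradient gives $\Delta_j\le nH4^{-j}$. A second difference with step $hv$ is the sum, with weights $1,2,1$, of three second differences with step $hv/2$. Hence $\Delta_j\le4\Delta_{j+1}$.

The triangulations are nested, and every point of $G_{j+1}\setminus G_j$ is the midpoint of an edge at level $j$. Therefore $\|f_{j+1}-f_j\|_\infty\le\Delta_{j+1}/2$. Since $f_j\to f$ uniformly,
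$$\|f-f_j\|_\infty\le\frac\Lambda2\sum_{i>j}4^{-i}=\frac{\Lambda4^{-j}}6.\qquad∎$$

Let $j_0$ be the first level with $4^j\Delta_j\ge\Lambda/6$, so that $\|f-f_j\|_\infty\le\Delta_j$ for all $j\ge j_0$. Put
$$N_0=|G_{j_0}|,\qquad N(\delta)=\Big(3+\sqrt{8nH/\delta}\Big)^n.$$
The constant $N_0$ depends only on $f$. The first level with $4^j\ge2nH/\delta$ has at most $N(\delta)$ points.

**Lemma 3.** *Let Assumption 1(A) hold.*

- (a) *At each level, the pits of distinct anchors are disjoint.*
- (b) *If $j\ge j_0$, every point that minimizes $f$ over a pit belongs to $\mathcal X^*$.*
- (c) *If $4^j\ge2nH/\delta$, every well $W(x^*;\delta)$ contains the pit of an anchor.*

*Proof.* (a) Let $z$ be a better anchor than $z'$. If their pits meet, then $P_j(z)\subset P_j(z')$, so $z'$ is not the best grid point in its pit.

(b) A sublevel set of $f_j$ is a finite union of polytopes, so it has finitely many components, each compact. Every $y\in\mathcal D\setminus P_j(z)$ sufficiently close to $P_j(z)$ thus satisfies $f_j(y)>f(z)+\Delta_j$, and hence $f(y)>f(z)$. A minimizer of $f$ over $P_j(z)$ has value at most $f(z)$, so it is a local minimizer on $\mathcal D$.

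(c) Let $\eta=\|f-f_j\|_\infty$, and let $z$ be the best vertex of a simplex containing $x^*$. On the segment $[x^*,z]$ we have $f_j\le f_j(x^*)\le f(x^*)+\eta$. On the connected set $[x^*,z]\cup P_j(z)$ it follows that
$$f\le f(x^*)+2\eta+\Delta_j\le f(x^*)+\tfrac43nH4^{-j}<f(x^*)+\delta.$$
Thus $P_j(z)\subset W(x^*;\delta)$. The best grid point $z'$ of $P_j(z)$ satisfies $P_j(z')\subset P_j(z)$ and is therefore an anchor. ∎

**Lemma 4.** *If $x^*$ is reachable, there are $L\ge1$ and $\gamma\in(0,1)$ such that, conditionally on the past, a walk of $k$ batches fails to identify $x^*$ with probability at most $(1-\gamma)^{\lfloor k/L\rfloor}$.*

*Proof.* For a finite sequence $a=(a_1,\dots,a_s)$ of positive integers, consider a chain of $s$ runs. The first starts at $x$, and run $i+1$ starts at the $a_i$th point evaluated by run $i$. Let $p_a(x)$ be the probability that these points exist and that the last run stops after exactly $a_s$ evaluations and identifies $x^*$.

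We claim that every $x\in Z_d$ has $p_a(x)>0$ for some $a$. For $d=0$ this follows from countable additivity. If $x\in Z_{d+1}$, then for some $b$ the $b$th point $y$ evaluated from $x$ lies in $Z_d$ with positive probability. By induction and countable additivity, a single sequence $a$ has $p_a(y)>0$ with positive probability. Then $p_{(b,a)}(x)>0$, which proves the claim.

Since $Z$ has positive volume, some $a$ satisfies $\int_{\mathcal D}p_a>0$. Let $L=\sum_i a_i$. The corresponding chain is produced by one particular sequence of $L$ moves beginning with (W1). In each block of $L$ batches, the first worker therefore identifies $x^*$ with conditional probability at least $\gamma=3^{-L}\int_{\mathcal D}p_a$. ∎

The following condition replaces all of the solver hypotheses in Theorem 1.

**Assumption 2.** *Every point of $\mathcal X^*$ is reachable.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $V$ be the total number of evaluations that Algorithm 1 ever spends on local runs. There are constants $c,C>0$, depending on $f$, the solver, $\epsilon$, and $w$, such that $\mathbb P[V\ge v]\le Ce^{-cv}$ for all $v\ge0$. In particular, the algorithm almost surely starts finitely many runs.*

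*Proof.* Choose $L$ and $\gamma$ so that Lemma 4 holds for all $M$ minimizers. Let $w2^m\ge N_0$. After round $m$ the grid level is at least $j_0$, so from then on every pit contains a local minimizer by Lemma 3(b).

If the walk of round $m$ identifies all minimizers, every later pit is within distance $\epsilon$ of a report. No anchor is ever open again. Rounds $0,\dots,m$ spend fewer than $w2^{m+2}$ evaluations on runs, so
$$\mathbb P[V\ge w2^{m+2}]\le\mathbb P[\text{round }m+1\text{ occurs}]\le M(1-\gamma)^{\lfloor2^m/L\rfloor}.$$
This gives the tail bound. Every run that starts uses at least one evaluation, so there are at most $V$ runs. ∎

We next show that the rounds cannot end while a minimizer is missing.

**Theorem 3.** *Let Assumption 1(A) hold, and let $x^*$ be a strict local minimizer. If $x^*$ is reachable, Algorithm 1 almost surely identifies it after finitely many batches. Otherwise, almost surely, Algorithm 1 never identifies it and starts infinitely many runs.*

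*Proof.* Suppose that $x^*$ is never identified and only finitely many rounds occur. The reports then form a finite set at distance greater than $\epsilon$ from $x^*$. For small $\delta$, they are also at distance greater than $\epsilon$ from $W(x^*;\delta)$. Grid batches continue indefinitely, so Lemma 3(c) eventually supplies an open anchor. This is a contradiction. Thus, if $x^*$ is never identified, every round occurs.

If $x^*$ is reachable, Lemma 4 now bounds the probability of never identifying it by $(1-\gamma)^{\lfloor2^m/L\rfloor}$ for every $m$. That probability is therefore zero. If $x^*$ is unreachable, it is almost surely never identified, by Lemma 1. Every round then occurs, and each round starts a run. ∎

Together these theorems give the exact condition on the solver. They also let us discard false reports. Let $\widehat{\mathcal X}$ consist of one best report from each anchor's pit that contains a report.

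**Corollary 1.** *Under Assumption 1, the following are equivalent.*

1. *Every local minimizer is reachable.*
2. *Each local minimizer is identified with positive probability by some admissible method.*
3. *Algorithm 1 almost surely identifies all local minimizers and starts finitely many runs.*

*If they hold and $\epsilon=0$, then almost surely $\widehat{\mathcal X}=\mathcal X^*$ from some batch onward.*

*Proof.* Theorems 2 and 3 show that 1 implies 3. Algorithm 1 is admissible, so 3 implies 2. Lemma 1 shows that 2 implies 1.

Let $\epsilon=0$. Once $j\ge j_0$ and all minimizers have been reported, Lemma 3(b) shows that a best report in a pit minimizes $f$ over that pit. Hence $\widehat{\mathcal X}\subset\mathcal X^*$. Conversely, take a well around $x^*$ that contains no other local minimizer. For large $j$ it contains an anchor's pit by Lemma 3(c), and the best report in that pit must be $x^*$. ∎

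With a positive accuracy, we can also drop the assumption that $\mathcal X^*$ is finite.

**Corollary 2.** *Let Assumption 1(A) hold and $\epsilon>0$. If every local minimizer is reachable at accuracy $\epsilon/2$, then the conclusion of Theorem 2 holds, and almost surely every strict local minimizer is identified at accuracy $\epsilon$.*

*Proof.* Choose a finite set $Y\subset\mathcal X^*$ such that every point of $\mathcal X^*$ is within $\epsilon/2$ of $Y$. Identifying $Y$ at accuracy $\epsilon/2$ identifies $\mathcal X^*$ at accuracy $\epsilon$. The proof of Theorem 2 therefore applies with $|Y|$ in place of $M$. Strict local minimizers are countable, so Theorem 3 gives the last claim. ∎

## 4 Measuring performance

Let $T(x^*)$ be the number of batches performed until $x^*$ is identified. We compare it with the cost to a user who knows $x^*$, chooses a cube around it from which to draw starting points, and chooses a cutoff for the runs.

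**Assumption 3.** *For a given $x^*\in\mathcal X^*$, the numbers $\delta>0$, $\rho,q\in(0,1]$, and $t\in\mathbb N$ satisfy the following.*

- (A) *$W(x^*;\delta)\subset Q(x^*;\rho/n)$.*
- (B) *Every possible report within distance $\epsilon$ of a point of $W(x^*;\delta)$ identifies $x^*$.*
- (C) *A run from a uniform point of $Q(x^*;\rho)$ identifies $x^*$ within $t$ evaluations with probability at least $q$.*

Under Assumption 1, part (A) holds for all small $\delta$. So does part (B) if every report identifies some minimizer and the minimizers are more than $2\epsilon$ apart. The informed user spends at most $t/q$ evaluations on average. For the solver of Theorem 1, one may take $\rho$ small, $q=1/2$, and $t$ a median run length.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and set*
$$N=\max\{N_0,\,N(\delta),\,\rho^{-n}\},\qquad U=\frac{Mt}q.$$
*There is an absolute constant $C$ such that Algorithm 1 satisfies*
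$$\mathbb E[T(x^*)]\le C\left(t+\frac{N+U\log^2(2U)}w\right). \tag{2}$$

The bound holds simultaneously for all valid choices of $(\delta,\rho,q,t)$. It does not require the other minimizers to be reachable.

*Proof.* Let $K$ denote the expression in parentheses in (2).

*Open anchors.* Suppose that at least $N$ grid points have been evaluated and $x^*$ is unidentified. By Lemma 3(a) and (b), there are at most $M$ anchors. By Lemma 3(c) and Assumption 3(B), some open anchor $z$ has its pit in $W(x^*;\delta)$. Thus $\|z-x^*\|_\infty\le\rho/n$. In particular, Step 2 of Algorithm 1 performs at most $\lceil N/w\rceil\le K$ batches before $x^*$ is identified.

*One trial.* Let $m_1$ be the least integer with $2^{m_1}\ge K$. Consider a round $m\ge m_1$ that begins with $x^*$ unidentified. Earlier rounds have evaluated $w(2^m-1)\ge N$ grid points, so an anchor $z$ as above is available. Put $X=w2^m$ and $\ell=\log(4X)$.

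Algorithm 2 chooses among at most $\ell$ radii, the smallest of which is at most $X^{-1/n}\le\rho$. One of these radii, $r$, therefore satisfies
$$\min\{1,(1+1/n)\rho\}\le r\le2^{1/n}(1+1/n)\rho.$$
Consequently
$$Q(x^*;\rho)\subset Q(z;r)\subset Q\big(x^*;2^{1/n}(1+2/n)\rho\big).$$
Convexity of $\mathcal D$ gives $\operatorname{vol}Q(x^*;s\rho)\le s^n\operatorname{vol}Q(x^*;\rho)$ for $s\ge1$. The volume of $Q(z;r)$ is thus at most $2e^2<15$ times that of $Q(x^*;\rho)$. Every trial with cutoff at least $t$ identifies $x^*$ with probability at least $q/(15M\ell)$.

*One round.* Let $u=\lceil\log t\rceil\le m$. Since $2^u\le2t$ and $m+1\le\ell$, at least $X/(2t\ell)-1$ trials have cutoff $2^u$. Given the past, they are independent. The probability that all of them fail is at most
$$\exp\left(1-\frac X{30U\ell^2}\right).$$
Write $b=\log(2U)\ge1$ and $X=\lambda Ub^2$, so that $\lambda\ge2^{m-m_1}$. Then
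$$\ell=1+b+2\log b+\log\lambda\le b(4+\log\lambda).$$
Hence $X/(30U\ell^2)\ge c\sqrt\lambda$ for an absolute constant $c>0$.

*Summing over rounds.* Assumption 3(C) makes $x^*$ reachable, so by Theorem 3 it is almost surely identified in some round $m^*$. We have shown that
$$\mathbb P[m^*>m_1+i]\le\exp(1-c2^{i/2}),\qquad i\ge0.$$
It follows that $\mathbb E[2^{m^*}]\le C'2^{m_1}\le2C'K$ for an absolute constant $C'$. Rounds $0,\dots,m^*$ take fewer than $8\cdot2^{m^*}$ batches, so $T(x^*)\le K+8\cdot2^{m^*}$. Taking expectations gives (2). ∎

## 5 Worst-case problems

The term $t$ in (2) is unavoidable because runs are sequential. We now construct problems that require each of the other two terms. Throughout this section $\epsilon=0$. A method may evaluate $f$ and start runs at arbitrary points, but it learns about the solver only by running it.

### 5.1 Problems with an unknown scale and cutoff

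The first bound applies even to methods that know $f$ and start infinitely many runs.

**Theorem 5.** *Fix $n$, $w$, and $M$. There is a smooth $f$ with $M$ local minimizers such that the following holds for every method and all sufficiently large $U$. Some solver and minimizer $x^*$ satisfy Assumptions 2 and 3 with $Mt/q=U$ and $t+N=O_{n,M}(\sqrt U)$, and*
$$\mathbb E[T(x^*)]\ge\frac{U\log^2U}{100\,w}.$$
*This solver always stops and reports only local minimizers.*

*Proof.* Let $f(x)=\cos(2\pi Mx_1)+\sum_{a=2}^n(x_a-\frac12)^2$, with local minimizers $x^1,\dots,x^M$. Put $I=\lfloor\frac12\log U\rfloor$ and $\rho_i=2^{-i/n}/(4M)$. The shells
$$A_{v,i}=Q(x^v;\rho_i)\setminus Q(x^v;\rho_{i+1}),\qquad1\le v\le M,\quad0\le i<I,$$
are disjoint, and each occupies half of its cube.

For each $(v,i)$ and each positive integer $t\le\sqrt U$, define a solver whose runs repeatedly evaluate their starting point. With probability $2Mt/U$, a run started in $A_{v,i}$ stops after $t$ evaluations and reports $x^v$. Every other run stops after $\lceil U^2\rceil$ evaluations and reports a uniformly chosen minimizer.

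Assumption 2 holds. The minimizers are nondegenerate, so Assumption 3 holds for $x^v$ with $\rho=\rho_i$, $q=Mt/U$, and $\delta=c_{n,M}\rho_i^2$ for a small constant $c_{n,M}>0$. Thus $N=O_{n,M}(2^I)=O_{n,M}(\sqrt U)$.

Let $\beta=\sum_{t\le\sqrt U}1/t$ and $k=\lfloor UI\beta/(4w)\rfloor$. For large $U$ we have $k<U^2$. Consider a reference execution in which no run stops. Let $R_{v,i,t}$ count its runs that start in $A_{v,i}$ and receive at least $t$ evaluations in the first $k$ batches. Then
$$\sum_{v,i,t}R_{v,i,t}\le wk.$$

Each actual execution can be coupled to agree with the reference until a run stops. By the union bound,
$$\mathbb P_{v,i,t}[T(x^v)\le k]\le\frac{2Mt}U\,\mathbb E[R_{v,i,t}].$$
Dividing by $t$ and summing gives
$$\sum_{v,i,t}\frac1t\,\mathbb P_{v,i,t}[T(x^v)\le k]\le\frac{2Mwk}U\le\frac{MI\beta}2.$$
The weights on the left sum to $MI\beta$, so one of the probabilities is at most $1/2$. For that solver,
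$$\mathbb E[T(x^v)]\ge\frac{k+1}2\ge\frac{UI\beta}{8w}.$$
The result follows from $I\ge\frac14\log U$ and $\beta\ge\frac12\ln U$. ∎

### 5.2 Problems with a shallow minimum

The second bound shows that the grid term is a cost of requiring finitely many runs.

**Theorem 6.** *Fix $n$ and $w$. Consider a method that has access to $f$ only through evaluations and reports, and that almost surely starts finitely many runs whenever Assumptions 1 and 2 hold. There is $q>0$ such that, for all small $\delta$, some objective, solver, and minimizer $x^*$ satisfy Assumptions 1–3 with $H=5$, $M=2$, $t=\rho=1$, and $N=O_n(\delta^{-n/2})$, and*
$$\mathbb E[T(x^*)]\ge\frac{(32\sqrt{2\delta})^{-n}}{16\,w}.$$

On these problems, unrestricted multistart needs at most $1/q$ batches on average, independently of $\delta$.

*Proof.* Let $F\subset[\frac12,\frac34]$ be a closed, nowhere dense set of measure $1/8$. Define $f_\circ(x)=\sum_ag(x_a)$, where
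$$g'(s)=\operatorname{sign}(s-\tfrac14)\operatorname{dist}\big(s,F\cup\{\tfrac14\}\big).$$
The function $g$ is strictly monotone on each side of $1/4$, so $x^\circ=(\frac14,\dots,\frac14)$ is the only local minimizer of $f_\circ$. The gradient of $f_\circ$ is 1-Lipschitz and vanishes on $F^n$.

*Adding a minimum.* Let $r=\sqrt{2\delta}<1/(8n)$. A maximal subset of $F$ with gaps greater than $2r$ has at least $1/(32r)$ points. We therefore obtain $J\ge(32r)^{-n}$ disjoint balls $B(z;r)\subset\mathcal D\setminus\{x^\circ\}$ with centers in $F^n$. For each center, let $f^z(x)=f_\circ(x)+\phi(\|x-z\|)$, where
$$\phi(s)=\begin{cases}2s^2-r^2,&0\le s\le r/2,\\-2(r-s)^2,&r/2\le s\le r,\\0,&s\ge r.\end{cases}$$
The gradient of $f^z$ is 5-Lipschitz. We have $f^z(z)=f_\circ(z)-r^2$, while $f^z\ge f_\circ(z)-r^2/2$ on the boundary of the ball. A minimizer $x^z$ over the ball is thus interior, and $W(x^z;\delta)\subset B(z;r)$.

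On the closed shell $r/2\le\|x-z\|\le r$, the function $f^z$ is strictly concave along each radial segment, so no stationary point there is a local minimizer. On the inner ball it is 3-strongly convex. Its local minimizers are therefore exactly $x^\circ$ and $x^z$.

When $2^{-j}\sqrt n\le r/8$, a second difference in direction $(1,\dots,1)$ inside the inner ball gives $4^j\Delta_j\ge3n\ge\Lambda/6$. Hence $N=O_n(r^{-n})$.

*Choosing the solver.* As a reference, run the method on $f_\circ$ with the solver that evaluates $x^\circ$ once and reports it. Choose an integer $R\ge1$ such that, with probability at least $3/4$, at most $R$ runs ever start. Put $q=1/(4R)$. For $f^z$, let each run evaluate and report $x^z$ with probability $q$, and $x^\circ$ otherwise. Assumptions 1–3 hold with the stated parameters.

*Comparing the executions.* Let $k=\lfloor J/(4w)\rfloor$. The balls are disjoint, so for some $z$ the reference execution evaluates a point of $B(z;r)$ in its first $k$ batches with probability at most $1/4$. Couple the executions on $f_\circ$ and $f^z$. They agree for $k$ batches unless one of three events occurs:

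- the reference evaluates a point of $B(z;r)$ during those batches;
- the reference starts more than $R$ runs;
- one of the first $R$ seeds selects $x^z$.

Each event has probability at most $1/4$. Thus $\mathbb P[T(x^z)>k]\ge1/4$, and $\mathbb E[T(x^z)]\ge(k+1)/4\ge J/(16w)$. ∎

## 6 Conclusion

For objectives with a Lipschitz gradient and finitely many local minimizers, reachability is exactly the condition under which an admissible method can identify all minimizers with finitely many runs. One batch algorithm achieves this for every such solver. Under Assumption 3, its time bound decreases linearly with the number of workers until the length of a run dominates, and each term of the bound is needed in the worst case.

Several limitations remain. The guarantees concern a new algorithm, since BAMLM itself fails on the example of Proposition 1. We count evaluations and ignore the work of computing pits. The grid term is exponential in $n$, and Theorem 6 matches it only up to a factor depending on $n$. Our model also excludes solvers whose steps depend on the evaluations of other runs. Extending the characterization to such solvers, and testing the algorithm numerically, are natural next steps.
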